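# Counting the overlapping datasets that one causal conclusion can require

Claude

*Autonomous unpublished manuscript*

## Abstract

When studies measure overlapping sets of variables, procedures such as ION can establish causal facts that no single study establishes. We ask how many studies one such fact can depend on, for acyclic structures without selection bias. With $p$ variables, discarding nested variable sets leaves at most $\binom{p}{\lfloor p/2\rfloor}$ studies. We show that for $p\ge 11$ this bound is attained within a factor of 128. For the same examples, and assuming faithfulness on each measured set, the lower bound extends to procedures that know the exact distribution of each study. If each study reports the independence relations among at most $k$ variables, the answer is at most 2 for $k=2$ and $\Theta(p^k)$ for every fixed $k\ge3$. The same bounds hold for the number of studies needed to expose a conflict among reported independence relations.

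## 1 Introduction

In medicine, economics and the social sciences, the evidence about a system is usually spread over many studies, each of which records a few of its variables. The ION algorithm of Tillman, Danks and Glymour [1] combines such studies. It takes the independence relations found in each one and returns the causal structures that agree with all of them. A user rarely wants the entire list. She wants to know whether one variable affects another, and which studies support the answer. If no structure agrees with the studies, she wants to know which ones are in conflict. If a few studies always sufficed, then integration could be done on small subcollections, and every answer would have a short justification.

To state the question precisely, consider datasets over at most $p$ variables in total, each measuring at most $k$. Let $E(p,k)$ be the least $M$ such that, whenever their independence relations decide whether one variable is an ancestor of another, some $M$ or fewer of them already decide it. Let $H(p,k)$ be the least $M$ such that every inconsistent collection has an inconsistent subcollection of size at most $M$. Thus $H$ is the Helly number of the integration problem. Discarding nested variable sets bounds both quantities by
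$$B(p,k)=\binom{p}{\min(k,\lfloor p/2\rfloor)}.$$
This bound uses nothing about causal graphs. How much can be saved by using their structure?

We know of no earlier bounds on these quantities. Successors of ION broaden its assumptions or use constraint solvers [2][3][4]. Compatibility across variable sets has been proposed as a test of causal discovery algorithms [5], and has been characterized for complete lists of bivariate causal statements [6]. Mayo-Wilson [7] shows that some causal facts cannot be learned by combining small studies at all. Our question concerns the facts that can be learned.

Two earlier ideas are close to our proofs. Lower bounds on the number of independence tests in a single dataset, such as [8], use the fact that a missing edge may be visible through only one conditioning set. This shows that many datasets can each exclude a structure. It does not make them jointly imply a causal claim. For that, other datasets must force a separating set to exist while revealing nothing about which set it is. In propositional logic, Lee [9] constructs minimal unsatisfiable $k$-CNF formulas with $\Omega(n^k)$ clauses on $n$ variables for each $k\ge3$. Our second construction uses the scheme of forcing choices and then forbidding each combination of them. However, a dataset cannot assert just one clause, since it reports every independence and dependence among its variables.

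We show that causal structure saves only a constant factor, both when dataset size is unrestricted and when it is any fixed $k\ge3$. For $p\ge11$, both $E(p,p)$ and $H(p,p)$ are at least $B(p,p)/128$ (Section 2). In these examples even exact distributions cannot replace a missing dataset, if faithfulness is assumed on the measured sets only (Section 3.1). For $3\le k\le p/12$, both quantities lie between $(p/8k)^k$ and $(ep/k)^k$, and the lower bound uses graphs with at most two parents per node (Section 3.2).

## 2 Minimal Families of Overlapping Networks

### 2.1 Formal preliminaries

Fix a variable set $\mathbf V$. A *structure* is a finite directed acyclic graph (DAG) whose nodes include $\mathbf V$. Any other nodes are hidden. We write $\mathrm{An}(Z)$ for the ancestors of $Z$, including $Z$ itself, and $X\prec Y$ if $X$ is an ancestor of $Y$ other than $Y$. We write $X\perp Y\mid Z$ for d-separation.

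A *trek* is a path without colliders. It consists of two directed paths, possibly trivial, from a common node to its endpoints. Two nodes are *associated* if a trek joins them, or equivalently if they share an ancestor. Two nodes of a set $U$ are *inseparable in $U$* if no subset of the rest of $U$ d-separates them. This holds whenever some trek between them has no interior node in $U$.

An *input* is a set $U\subseteq\mathbf V$ together with the d-separations that some structure entails among the variables of $U$. This is the information in a partial ancestral graph (PAG) over $U$. An input is *blank* if it has no d-separations. A structure *fits* an input if it entails exactly the listed d-separations within $U$.

A family of inputs is *consistent* if some structure fits all of them. It *decides* $(X,Y)$ if it is consistent and $X\prec Y$ holds either in all fitting structures or in none. The set $\mathbf V$ stays fixed when we pass to a subfamily. By its specification, the output of ION represents exactly the fitting structures. We use no other property of ION.

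We rely on three standard facts.

- A path that d-connects $X$ and $Y$ given $Z$ lies in $\mathrm{An}(\{X,Y\}\cup Z)$.
- $X\perp Y\mid Z$ holds if and only if $Z$ separates $X$ from $Y$ in the *moral graph* of $\mathrm{An}(\{X,Y\}\cup Z)$, which is formed by joining parents of a common child and dropping directions [10].
- *Contraction:* if $X\perp O\mid Z$ and $X\perp Y\mid O\cup Z$, then $X\perp Y\mid Z$ [11].

Write $X-M-Y$ if $X$ and $Y$ are associated and $X\perp Y\mid M$. The next lemma collects familiar inference rules (compare [12][13]).

**Lemma 2.1 (inference rules).** In every structure:

(a) If $X$ is associated with $Y$ and $X\perp Y'$, then $Y\notin\mathrm{An}(Y')$.

(b) If $X\perp Y\mid Z$, then $X\perp Y\mid Z\cap\mathrm{An}(\{X,Y\})$. Also, $X\perp Y\mid Z\cup Z'$ for every $Z'\subseteq\mathrm{An}(Z)\setminus\{X,Y\}$.

(c) If $X\perp Y\mid Z$ and some directed path from $Y'$ to $Y$ contains no node of $Z$, then $X\perp Y'\mid Z$.

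(d) If $X-M-Y$, then $M$ lies on every trek between $X$ and $Y$, so $M\in\mathrm{An}(\{X,Y\})$. Moreover, $X\perp Y\mid M$ is the only d-separation among these three variables.

(e) The nodes $M\notin\mathrm{An}(X)$ with $X-M-Y$ are ancestors of $Y$ and are totally ordered by $\prec$.

*Proof.* (a) Otherwise a common ancestor of $X$ and $Y$ would be a common ancestor of $X$ and $Y'$.

(b) In the first claim the moral graph shrinks, and the separator loses only nodes outside it. In the second, the moral graph is unchanged and the separator grows.

(c) The moral graph for $(X,Y',Z)$ is a subgraph of that for $(X,Y,Z)$. In the latter, a path from $X$ to $Y'$ avoiding $Z$ could be continued to $Y$.

(d) A trek avoiding $M$ would be d-connecting given $M$. Cutting a trek at $M$ shows that the pairs $\{X,M\}$ and $\{M,Y\}$ are inseparable in the triple.

(e) Fix a trek between $X$ and $Y$. All such nodes lie on its directed part ending at $Y$. $\square$

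### 2.2 Formal statement of the construction

Let $p\ge11$.

1. **Variables:** Take eight variables $x,g,h,u,y_1,y_2,a,z$ and a set $W$ of $p-8$ others. Put $m_1=\lfloor(|W|-1)/2\rfloor$ and $m_2=|W|-1-m_1$. Both are positive.

2. **Base sets:** Let
$$U_1=W\cup\{x,g,h,u\},\qquad U_2=\{h,u,y_1,y_2,a\},\qquad U_3=W\cup\{x,z\}.$$

3. **Test sets:** For each $\sigma=(i,S)$ with $i\in\{1,2\}$, $S\subseteq W$ and $|S|=m_i$, let $T_\sigma=S\cup\{x,y_i\}$.

4. **Shared edges:** Every DAG below contains $x\to h\leftarrow g$, the edges $h\to w$ for $w\in W$, and the paths $u\to y_j\to a$ for $j=1,2$.

5. **True structure:** $D_0$ adds $h\to y_1$, $h\to y_2$, and $w\to z$ for all $w\in W$.

6. **Rival structures:** For $\sigma=(i,S)$, put $S_i=S$ and $S_{3-i}=W\setminus S$. Then $D_\sigma$ adds $a\to z$, and $w\to y_j$ for all $w\in S_j$ and $j=1,2$.

Let $\mathcal F$ be the family of inputs that $D_0$ generates on the base and test sets. These sets cover $\mathbf V$ and are connected by overlaps, as [1] requires. No DAG in the construction has hidden nodes. The number of test sets is
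$$\binom{|W|}{m_1}+\binom{|W|}{m_1+1}=\binom{p-7}{\lfloor (p-7)/2\rfloor}.\tag{1}$$

### 2.3 Sufficiency and necessity of the datasets

We show that $\mathcal F$ rules out any effect of $a$ on $z$, and that it ceases to do so if one test set is omitted. The first theorem also identifies the inputs in $\mathcal F$.

**Theorem 2.2 (necessity).** Every test input of $\mathcal F$ is blank. Each $D_\sigma$ fits every input of $\mathcal F$ other than the one on $T_\sigma$.

*Proof.* The set $U_1$ contains its own ancestors and induces the same subgraph in all the DAGs. They therefore agree on $U_1$.

For $U_2$, restrict each DAG to $\mathrm{An}(U_2)$. The nodes $x$ and $g$ have one neighbor each and lie on no path between nodes of $U_2$. The only difference between $D_0$ and $D_\sigma$ is that the edge $h\to y_j$ is replaced by the parallel paths $h\to w\to y_j$, for $w\in S_j\ne\emptyset$. This preserves the colliders of paths between nodes of $U_2$ and the ancestor relations within $U_2$. Hence it preserves the d-separations.

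In every DAG, two nodes of $W\cup\{x\}$ are inseparable in $U_3$ through $h$. Each $w$ has a directed path to $z$ with no interior node in $U_3$. So only $x$ and $z$ can be separated, and a separator must contain all of $W$. The set $W$ does separate them: after its deletion from the moral graph of $\mathrm{An}(U_3)$, the component of $x$ is $\{x,g,h\}$. Thus the only d-separation in $U_3$ is $x\perp z\mid W$.

Now take a test set $T_\tau$ with $\tau=(j,S')$. In $D_0$, any two of its nodes are joined by a trek whose only interior node is $h$, so the input is blank. Suppose $\sigma=(i,S)\ne\tau$. Then $S_j\not\subseteq S'$, since for $j=i$ these are distinct sets of equal size, and for $j\neq i$ we have $|S_j|=m_j+1$. Choose $w\in S_j\setminus S'$. The same treks exist in $D_\sigma$, with $h\to w\to y_j$ in place of $h\to y_j$. $\square$

The idea of the next proof is that an effect of $a$ on $z$ would force two disjoint subsets of $W$ to be separators. The base inputs do not locate these subsets, but one of them must be small.

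**Theorem 2.3 (sufficiency).** In every structure that fits $\mathcal F$, the variable $a$ is not an ancestor of $z$.

*Proof.* Fix a fitting structure and let $w\in W$. By the input on $U_1$, $g$ is associated with $h$ and $g\perp x$. So $h\notin\mathrm{An}(x)$ by Lemma 2.1(a). Since $x-h-w$, we get $h\prec w$. Together with $w\perp u$, this gives
$$W\cap\mathrm{An}(\{x,h,u\})=\emptyset.\tag{2}$$

By the input on $U_2$, each $y_j$ is associated with both $u$ and $h$. Since $u\perp w$ and $h\perp u$, Lemma 2.1(a) gives $y_j\notin\mathrm{An}(W\cup\{u\})$. Further, $\{y_1,y_2\}$ d-separates $u$ from $a$, and no proper subset does. By Lemma 2.1(b), both $y_1$ and $y_2$ are ancestors of $a$.

Suppose that $a\prec z$. Then each $y_j$ has a directed path to $z$. This path avoids $W$, because $y_j\notin\mathrm{An}(W)$. From $x\perp z\mid W$ and Lemma 2.1(c) we obtain $x\perp y_j\mid W$. By Lemma 2.1(b) and (2),
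$$x\perp y_j\mid Z_j,\qquad\text{where } Z_j=W\cap\mathrm{An}(y_j).$$

The sets $Z_1$ and $Z_2$ are disjoint. Indeed, a common member would have directed paths to $y_1$ and $y_2$. By (2) these paths avoid $h$ and $u$, which contradicts $y_1\perp y_2\mid\{h,u\}$.

Hence $|Z_1|+|Z_2|\le m_1+m_2+1$, and so $|Z_j|\le m_j$ for some $j$. Some test set then contains $Z_j\cup\{x,y_j\}$. Its input is blank, which contradicts $x\perp y_j\mid Z_j$. $\square$

One more input turns this conclusion into a conflict.

**Theorem 2.4 (conflict).** Let $\mathcal F^+$ be $\mathcal F$ together with the input $h-a-z$. Then $\mathcal F^+$ is inconsistent, and every inconsistent subfamily contains all the test inputs.

*Proof.* By the input on $U_2$, $u$ is associated with $a$ and $u\perp h$, so $a\notin\mathrm{An}(h)$. The new input then forces $a\prec z$, contrary to Theorem 2.3.

In $D_\sigma$, the node $z$ is a childless descendant of $h$ whose only parent is $a$. So $D_\sigma$ fits the new input. By Theorem 2.2, it fits every subfamily that omits $T_\sigma$. $\square$

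### 2.4 Optimality of the construction

**Theorem 2.5 (unrestricted datasets).** For $2\le k\le p$, both $E(p,k)$ and $H(p,k)$ are at most $B(p,k)$. For $p\ge11$, both $E(p,p)$ and $H(p,p)$ lie between
$$\frac1{128}\binom p{\lfloor p/2\rfloor}\qquad\text{and}\qquad\binom p{\lfloor p/2\rfloor}.$$

*Proof.* Take a minimal family that is inconsistent, or that decides a given pair. Suppose two of its inputs have variable sets $U\subseteq U'$. If they agree on $U$, the first is redundant, contrary to minimality. If they disagree, the family is inconsistent and consists of these two inputs.

In all other cases, no variable set contains another. The Lubell–Yamamoto–Meshalkin inequality [14] states that such a family satisfies $\sum_U\binom p{|U|}^{-1}\le1$. It therefore has at most $B(p,k)$ members.

For the lower bound, $\mathcal F$ decides $(a,z)$ by Theorem 2.3. A subfamily omitting $T_\sigma$ is fitted by both $D_0$ and $D_\sigma$, so it does not decide $(a,z)$. With Theorem 2.4, both quantities are at least the number in (1). By Pascal's rule, $\binom n{\lfloor n/2\rfloor}$ at most doubles when $n$ increases by one, which gives the factor $2^7$. $\square$

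The bound applies to any order of processing the inputs. Suppose a procedure reports that $a$ does not affect $z$ without reading the input on $T_\sigma$. It would report the same on the inputs generated by $D_\sigma$, where the claim is false. Note that all the test inputs are blank. They contribute no missing edge and no orientation, yet none can be skipped.

## 3 Further Results

### 3.1 Exact distributions

Replacing a dataset by its PAG loses information, so one might hope to manage with fewer datasets by using their full distributions. The next theorem shows that this can fail.

**Theorem 3.1 (equal marginals).** There are distributions $P_0$ and $P_\sigma$, one for each test set, on a common finite state space. They are Markov to $D_0$ and $D_\sigma$ respectively, and satisfy:

(i) On each variable set of $\mathcal F$, the conditional independences of $P_0$ are exactly the d-separations of $D_0$.

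(ii) $P_\sigma$ and $P_0$ have the same marginal on every variable set of $\mathcal F$ other than $T_\sigma$.

*Proof.* Each variable has four coordinates, one from each of four independent layers. If each layer is Markov to a DAG, so is their product. Conditional mutual information adds over layers, so a conditional independence holds in the product exactly when it holds in every layer.

For any DAG and finite state spaces of size at least two, almost all conditional probability tables give a faithful distribution [15]. Let $R$ be such a distribution for $D_0$.

1. In layer 1, $U_1$ is distributed as under $R$, and all other variables are constant. This distribution is Markov to every one of our DAGs.

2. In layer 2, $U_2$ is distributed as under $R$, every $w\in W$ equals $h$, and $x,g,z$ are constant. This is also Markov to every DAG, since in $D_\sigma$ the node $y_j$ can read $h$ from a parent in $S_j$.

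3. In layer 3, values lie in $\mathbb F_2^2$. The variables $g,u$ are constant, and $h$ is uniform on $\{(1,0),(0,1)\}$. Using independent fair bits $\xi_v$, put $v=\xi_vh$ for $v\in W\cup\{x\}$. Put $a=y_1+y_2$, and define
$$\begin{aligned}
\text{for }P_0:&\quad y_j=\xi_{y_j}h, &z&=\textstyle\sum_{w\in W}w;\\
\text{for }P_\sigma:&\quad y_j=\textstyle\sum_{w\in S_j}w, &z&=a.
\end{aligned}$$
The pair $(x,h)$ can be generated by drawing $x$ first. So these distributions are Markov to $D_0$ and $D_\sigma$, respectively.

4. Layer 4 is a copy of layer 3 with $z$ made constant.

For (ii), it suffices to consider layer 3. Under $P_\sigma$ we have $z=\sum_{w\in W}w$ and $y_j=\xi'_jh$, where $\xi'_j=\sum_{w\in S_j}\xi_w$. The marginals on $U_1$ and $U_3$ are thus given by the same formulas as under $P_0$. Since $S_1$ and $S_2$ are disjoint and nonempty, $\xi'_1$ and $\xi'_2$ are independent fair bits, independent of $h$. This settles $U_2$.

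For a test set indexed by $(j,S')\ne\sigma$, we saw that $S_j\not\subseteq S'$. Hence $\xi'_j$ is a fair bit independent of $(h,\xi_x,(\xi_w)_{w\in S'})$, and the marginals again agree.

For (i), we must exhibit every d-connection as a dependence in some layer. Layers 1 and 2 do so for $U_1$ and $U_2$. Let $X,Y$ be d-connected given $Z$ within $U_3$ or a test set. Use layer 3 if $z\in\{X,Y\}$, in which case $W\not\subseteq Z$. Otherwise use layer 4.

Condition on the event that all nonconstant variables in $Z$ are zero. This event has positive probability and is independent of $h$. Given it, each of the events $X=(1,0)$ and $Y=(0,1)$ has positive probability. They cannot occur together, so $X$ and $Y$ are dependent given $Z$. $\square$

Assume, as the correctness of ION's inputs requires, that the distribution is Markov to the true structure and faithful to it on each measured set. With all the datasets, the marginals of $P_0$ establish that $a$ does not affect $z$. Without $T_\sigma$, the models $(D_0,P_0)$ and $(D_\sigma,P_\sigma)$ both satisfy the assumption and generate identically distributed data. In the second, an intervention on $a$ changes $z$.

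We do not claim that these distributions are faithful on sets that are never measured. By [15], arbitrarily small perturbations make them fully faithful, but the equalities in (ii) then become approximate.

The conflict of Theorem 2.4 can also arise without sampling error. Take two independent layers, faithful to $D_\sigma$ and $D_\tau$ with $\sigma\ne\tau$. On every variable set of $\mathcal F^+$, their product has exactly the listed independences.

### 3.2 Small datasets

The first construction uses large datasets and nodes with many parents. We now remove both features, reusing some variable names.

**Theorem 3.2 (bounded datasets).** Let $k\ge3$ and $q\ge2$. There is a family of inputs of size at most $k$, over $(2k+6)q+3k+3$ variables, that contains $q^k$ blank test inputs and has the following properties for two variables $X,Y$.

(i) Some DAG $D_0$ fits the family, and $X\prec Y$ in every fitting structure.

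(ii) For each test input, some DAG with the edge $Y\to X$ fits all the other inputs.

(iii) One further input of size three makes the family inconsistent, and every DAG in (ii) fits that input.

The DAG $D_0$ and the DAGs in (ii) have no hidden nodes and at most two parents per node.

Put $r=k-2$. The construction has $k$ *selectors*, each of which conceals a choice among $q$ items. Superscripts name the selector and are dropped when it is clear.

1. **Selectors:** A selector has *items* $c_1,\dots,c_q$, *markers* $t_2,\dots,t_q$ and a *gate* $o$. These are its *inner nodes*. We also write $t_1$ for $c_1$. It has an end node $e_0$ and two parentless nodes, $u$ and the *source* $s$. Selectors $1,\dots,r$ share one source, called $h$. The other two have their own sources.

2. **States:** A directed path runs from $s$ through all the inner nodes to $e_0$. The node after $s$ on this path also has the parent $u$. The order of the inner nodes depends on a state $j$:

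   | State | Order |
   |---|---|
   | $0$ | $o,\ t_1,\dots,t_q,\ c_2,\dots,c_q$ |
   | $1$ | $t_1,\dots,t_q,\ o,\ c_2,\dots,c_q$ |
   | $2\le j\le q$ | $c_j,\ t_j,\dots,t_q,\ o,\ t_1,\dots,t_{j-1}$, then the remaining items |

   In every state, $t_l$ lies between $t_{l-1}$ and $c_l$ for each $l\ge2$. In state $j\ge1$, the only item before the gate is $c_j$, and we call the index $j$ *selected*.

3. **Pointers:** Selectors $k-1$ and $k$ are never in state 0. Each has a further node $z$, and nodes $x_l,d_l,e_l$ with an edge $c_l\to x_l$ for $1\le l\le q$. For unselected $l$, add $x_l\to d_l\to e_l$. For the selected $j$, add $x_j\to z$ and $o\to e_j$, and insert $d_j$ on the path directly after $s$. Thus $d_j$ is the only child of $u$.

4. **Coupling:** Put $b_1=o^1$. For $2\le i\le r$, add a node $b_i$ with parents $b_{i-1}$ and $o^i$. Put $b=b_r$, and add a node $f$ with parents $h$ and $b$. Each $x_l$ receives a second parent. It is $f$ if $l$ is unselected. For selected $l$, it is $h$ in selector $k-1$ and $b$ in selector $k$.

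5. **Structures:** For $\sigma\in\{1,\dots,q\}^k$, let $D_\sigma$ have selector $i$ in state $\sigma_i$. Let $D_0$ have the states $(0,1,\dots,1)$.

These DAGs have at most two parents per node. Their number of nodes is
$$k(2q+2)+3+2(3q+1)+(k-3)+1=(2k+6)q+3k+3.$$

Write $O=\{o^1,\dots,o^r\}$. A *transversal* $C$ consists of one item from each of the first $r$ selectors. The family consists of the inputs that $D_0$ generates on the following sets.

- **Pairs.** We use $\{u^i,v\}$ for each $i$ and each source or inner node $v$ of any selector. We also use the pairs $\{u^i,d^i_l\}$, $\{h,b_i\}$ and $\{h,f\}$.

- **Triples.** We list each triple with the relation that holds on it. In every selector we use $s-v-e_0$ for each inner node $v$, and $t_{l-1}-t_l-c_l$ for $l\ge2$. In every selector except the first we use $s-t_q-o$. In the last two selectors we use, for $1\le l\le q$,
$$s-d_l-e_l,\quad s-o-e_l,\quad d_l-c_l-o,\quad s-c_l-x_l,\quad d_l-x_l-z.$$

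- **Coupling sets.** We use $K_0=O\cup\{z^{k-1},z^k\}$, and $K_{i,C}=C\cup\{z^{k-1},e^i_0\}$ for each $i\le r$ and each transversal $C$.

- **Test sets.** For each $\sigma$ we use
$$T_\sigma=\{c^1_{\sigma_1},\dots,c^r_{\sigma_r},\,x^{k-1}_{\sigma_{k-1}},\,x^k_{\sigma_k}\}.$$

These sets cover all the variables and are connected by overlaps.

**Lemma 3.3 (concealment).** The DAGs $D_0$ and $D_\sigma$ all agree on the pairs, triples and coupling sets, and the triples have the stated relations. The set $T_\sigma$ is blank in $D_0$ and in every $D_\tau$ with $\tau\ne\sigma$.

*Proof.* *Pairs.* The parentless node $u^i$ is associated exactly with its descendants. In every state, these include its own inner nodes and its own nodes $d_l$. They include no source and no inner node of another selector. The node $h$ is always an ancestor of $f$ and of each $b_i$.

*Triples.* The nodes of one selector, including its pointer nodes but excluding $u$, induce a directed tree rooted at $s$. For the first $r$ selectors, the ancestors of a listed triple lie in this tree or equal $u$. For the last two, all edges to the rest of the graph enter nodes $x_l$, and each listed triple other than $\{d_l,x_l,z\}$ has at most one such node among its ancestors.

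In these cases, the only path between the outer variables that stays among the triple's ancestors is the tree path. It is a trek, and by steps 2 and 3 it passes through the stated middle variable.

Now consider $\{d_l,x_l,z\}$. If $l$ is selected, then $d_l\prec z$, and $z$ is childless with sole parent $x_l$. If $l$ is unselected, then $h$ is an ancestor of both $d_l$ and $z$, the sole parent of $d_l$ is $x_l$, and $z$ is not a descendant of $d_l$. In both cases $d_l-x_l-z$.

*The set $K_0$.* There are directed paths from $h$ to $z^{k-1}$ and to each $o^i\in O$, and from each $o^i\in O$ to $z^k$, with no interior node in $K_0$. So only $z^{k-1}$ and $z^k$ can be separated, and a separator must contain $O$.

Within $\mathrm{An}(K_0)$, consider the nodes of selector $k$ together with $b_2,\dots,b_r$. Their children lie in this same set, and their parents lie in it or in $O$. So $O$ separates them from the rest of the moral graph. The only d-separation in $K_0$ is therefore
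$$z^{k-1}\perp z^k\mid O.\tag{3}$$

*The sets $K_{i,C}$.* The nodes of $C\cup\{z^{k-1}\}$ are pairwise inseparable through $h$. Let $c$ be the member of $C$ in selector $i$. Within $\mathrm{An}(K_{i,C})$, the directed path from $c$ to $e_0^i$ is attached to the rest of the graph only at $c$. Thus $e^i_0$ is inseparable from $c$, and is d-separated from any other member exactly when $c$ is conditioned on. In particular,
$$z^{k-1}\perp e^i_0\mid C.\tag{4}$$

*Test sets.* Let $x$ and $x'$ be the members of $T_\sigma$ from selectors $k-1$ and $k$. Call a path *clear* if it has no interior node in $T_\sigma$. There is always a clear directed path from $h$ to each member other than $x'$, so these members are pairwise inseparable.

If $x'$ is unselected, then $h\to f\to x'$ is also clear. If the item from some selector $i\le r$ is unselected, it lies after its gate, and the path from $h$ through $o^i$ and $b$ reaches $x'$ clearly. In either case the input is blank. This covers $D_0$.

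In the remaining case, $x'$ and all the items are selected, so $x$ is unselected because $\tau\ne\sigma$. Each item has a clear directed path to $x'$, and $x\leftarrow f\leftarrow b\to x'$ is a clear trek. The input is again blank. $\square$

*Proof of Theorem 3.2.* Take $X=o^1$ and $Y=t^1_q$. Part (ii) follows from Lemma 3.3, since every $D_\sigma$ contains $t_q^1\to o^1$.

For (i), fix any fitting structure. By the pairs and Lemma 2.1(a), no inner node or node $d_l$ is an ancestor of its own source. Likewise, no inner node is an ancestor of an inner node of another selector. By Lemma 2.1(e), the inner nodes of each selector are ancestors of $e_0$ and are totally ordered by $\prec$.

A directed path between $t_{l-1}$ and $c_l$ is a trek, so it contains $t_l$. Hence the earliest of the items and markers is not a marker, and some item precedes $t_q$. In selectors $2,\dots,k$, the relation $s-t_q-o$ gives $t_q\prec o$.

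Suppose that $t_q\prec o$ in selector 1 as well. We can then choose $\sigma$ with $c^i_{\sigma_i}\prec o^i$ for every $i$. Let $C=\{c^1_{\sigma_1},\dots,c^r_{\sigma_r}\}$.

For $i\le r$, a directed path from $o^i$ to $e_0^i$ avoids $C$: the item from selector $i$ precedes $o^i$, and the others are not its descendants. By (4) and Lemma 2.1(c), $z^{k-1}\perp o^i\mid C$ for each $i\le r$. That is, $z^{k-1}\perp O\mid C$. Since $C\subseteq\mathrm{An}(O)$, (3) and Lemma 2.1(b) give $z^{k-1}\perp z^k\mid O\cup C$. By contraction,
$$z^{k-1}\perp z^k\mid C.\tag{5}$$

Next take $i\in\{k-1,k\}$ and $j=\sigma_i$. By $s-d_j-e_j$ and $s-o-e_j$, the nodes $d_j$ and $o$ are comparable under $\prec$. A directed path between them contains $c_j$, because $d_j-c_j-o$. As $c_j\prec o$, this path starts at $d_j$, so $d_j\prec c_j$. The relation $s-c_j-x_j$ gives $c_j\prec x_j$. Thus $x_j\notin\mathrm{An}(d_j)$, and $d_j-x_j-z$ forces $x_j\prec z$.

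A directed path from $x_j$ to $z$ avoids $C$, since its nodes are descendants of the inner node $c_j$ of a different selector. Applying Lemma 2.1(c) to both sides of (5) gives
$$x^{k-1}_{\sigma_{k-1}}\perp x^k_{\sigma_k}\mid C.$$
This contradicts the blank input on $T_\sigma$. Since $o^1$ and $t_q^1$ are comparable, $o^1\prec t^1_q$, which proves (i).

For (iii), add $s-t_q-o$ in selector 1. Every $D_\sigma$ fits this input. Together with the pairs, it forces $t_q^1\prec o^1$, contrary to (i). $\square$

**Corollary 3.4 (growth rates).** For $3\le k\le p/12$, both $E(p,k)$ and $H(p,k)$ lie between $(p/8k)^k$ and $(ep/k)^k$. In particular, both are $\Theta(p^k)$ for fixed $k\ge3$. For every $k\ge 3$, both are at least $2^k$ when $p=7k+15$. These lower bounds remain valid if structures are required to have no hidden nodes and at most two parents per node.

*Proof.* The construction uses at most $4k(q+1)$ variables. Take $q=\lfloor p/4k\rfloor-1$, which is at least $\max(2,p/8k)$ when $p\ge12k$. The upper bound follows from Theorem 2.5. For the bound $2^k$, take $q=2$. The restrictions keep $D_0$ and every $D_\sigma$ admissible, so all the test inputs remain necessary. $\square$

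Neither three variables per dataset nor two parents per node can be reduced.

**Theorem 3.5 (easy cases).** Both $E(p,2)$ and $H(p,2)$ are at most 2. If structures are required to have at most one parent per node and $p\ge3$, then both quantities are at most $\binom p2+\binom p3$ for every $k$.

*Proof.* Let $k=2$, and suppose no two inputs disagree about the same pair. Give each pair reported as associated its own hidden parent, and add no other edges. This structure fits the family, so $H(p,2)\le2$.

It also has no ancestor relations within $\mathbf V$, so the family can decide $(X,Y)$ only negatively. Adding $X\to Y$ preserves the fit unless one input reports $X\perp Y$, or two inputs report that some $v$ is associated with $X$ and that $v\perp Y$. In either case those inputs already exclude $X\prec Y$. Hence $E(p,2)\le2$.

With at most one parent per node, there are no colliders and at most one path joins any two nodes. So $X\perp Y\mid Z$ holds exactly when $X\perp Y$, or $X\perp Y\mid v$ for some $v\in Z$. Suppose no one or two inputs are inconsistent. For each jointly measured pair or triple, keep one input containing it. A structure that fits the kept inputs agrees with every input on its pairs and triples, and therefore fits the whole family. $\square$

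## 4 Conclusion

A single causal conclusion drawn from overlapping datasets can depend on a constant fraction of the largest possible family of non-nested datasets. This holds when dataset size is unrestricted and for every fixed size of at least three. Conflicts can be equally large. Consequently, no procedure with the guarantees specified for ION can always work from much smaller subcollections, and checking such subcollections cannot certify consistency.

Three questions remain. When $k$ grows with $p$ and $k\le p/12$, our bounds differ by a factor of $2^{O(k)}$. Theorem 3.1 gives exactly equal marginals only for the first construction, and only under faithfulness on the measured sets. Finally, each of our conflicts is repaired by deleting one input, so our results do not determine how many inputs must be compared when every structure violates a fixed fraction of them.
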